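# Stochastic gradient algorithms for ill-conditioned quadratics in small memory, at $\exp\Theta(\sqrt{\ln d\,\ln\kappa})$ complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated stochastic gradient descent (SGD) stores a few vectors and takes a number of steps proportional to $\sqrt\kappa$, where $\kappa$ is the condition number. We show that no power of $\kappa$ is necessary for quadratics in dimension $d$. Nearly linear memory suffices to reach the statistical $O(1/T)$ rate after $\exp O(\sqrt{\ln d\ln\kappa})$ stochastic gradients. This covers streaming least squares, where a polynomial lower bound in $\kappa$ had been conjectured. Under the strong growth condition we also prove the converse: every algorithm with $d^{2-\Omega(1)}$ bits of memory needs $\exp\Omega(\sqrt{\ln d\ln\kappa})$ gradients.

## 1 Introduction

We study the minimization over $\mathbb R^d$ of
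$$f(x)=\tfrac12\langle x-x_*,H(x-x_*)\rangle,\qquad \kappa^{-1}I\preceq H\preceq I,\qquad \|x_*\|\le1,$$
where $H$ and $x_*$ are unknown. Write $g=\nabla f$. A query at any $x\in\mathbb R^d$ returns an unbiased estimate $G(x,\xi)$ of $g(x)$, with a fresh $\xi$. For known $s\in[0,1]$, $\rho\ge1$ and $\sigma\ge0$, assume
$$\mathbb E\|H^{-s}(G(x,\xi)-g(x))\|^2\le\rho\|H^{-s}g(x)\|^2+\sigma^2.\tag{1}$$
Two cases are standard.

* **Streaming least squares** has $s=\frac12$. A sample $(a,b)$ gives $G=a(\langle a,x\rangle-b)$, and $\|H^{-1/2}g(x)\|^2$ is twice the excess risk. For $a\sim N(0,H)$ and independent label noise of variance $v$, (1) holds with $\rho=2(d+2)$ and $\sigma^2=2vd$.
* **Strong growth**, or relative noise, has $s=0$ and $\sigma=0$.

Zhu [1] proved $O(\kappa/T)$ rates for SGD and accelerated SGD, and stressed that $\kappa$ may grow with the sample size. For least squares, later work moved $\kappa$ out of the leading term and into a burn-in period [2, 3]. With acceleration, this period is proportional to $\sqrt\kappa$, both for least squares [3] and under strong growth [4]. An algorithm that stores a $d\times d$ matrix pays at most logarithmically for $\kappa$.

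Is a power of $\kappa$ the price of small memory? Sharan, Sidford and Valiant [5] conjectured that it is, already for Gaussian regression. Theorem 1 shows that it is not. Theorem 3 determines the actual price under strong growth.

### Notation

An algorithm with $S$ bits keeps a state in $\{0,1\}^S$. Each query, and the output, is a function of the state. The next state is a function of the state and the reply. These functions are arbitrary measurable maps, which may depend on the time and on a random seed independent of the instance. The number of queries is $T$.

Norms without subscripts are Euclidean or spectral, and $C$ is an absolute constant that may change between occurrences. Throughout,
$$B=\exp\sqrt{\ln d\,\ln\kappa}.$$

## 2 An algorithm with nearly linear memory

We split the condition number into $L$ equal factors. Let
$$L=\lceil\sqrt{\ln\kappa/\ln d}\,\rceil,\quad \Gamma=\kappa^{1/L},\quad \lambda_\ell=\Gamma^{-\ell},\quad H_\ell=H+(\lambda_\ell-\kappa^{-1})I .$$
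Then $I\preceq H_0\preceq2I$ and $H_L=H$. With $c_\ell=\lambda_{\ell-1}-\lambda_\ell$, the matrix
$$M_\ell=H_\ell H_{\ell-1}^{-1}=I-c_\ell H_{\ell-1}^{-1}$$
has its spectrum in $[1/\Gamma,1]$.

A solver for $H_{\ell-1}$ gives noisy access to the entries of $M_\ell$. After rounding to a randomly shifted grid, repeated readings of an entry agree exactly. We can therefore invert the rounded matrix by exact arithmetic without ever storing it. Let
$$h=1/\lceil50d\Gamma^2\rceil,\qquad\eta=h/(300Ld^2).$$
Draw $\omega$ once, uniformly from the multiples of $\eta/h$ in $[0,1)$. Put $\operatorname{rd}(z)=h\lfloor z/h+\omega\rfloor$, and let $\tilde M_\ell$ be $M_\ell$ with $\operatorname{rd}$ applied to each entry.

> **Algorithm 1.** The integers $J,n,n_j$ are set in the proof. A procedure called on the zero vector returns zero.
>
> **Main.** Set $x_0=0$. For $j=1,\dots,J$, average $n_j$ replies at $x_{j-1}$ to get $\bar G_j$, and set $x_j=x_{j-1}-\mathrm{Solve}_L(\bar G_j)$. Output $\hat x=x_J$.
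>
> **$\mathrm{Mult}_\ell(x)$.** Let $t=\kappa(\sigma+\sqrt n)/\|x\|$. Average $n$ replies at $tx$ to get $\bar G$. Return $\bar G/t+(\lambda_\ell-\kappa^{-1})x$.
>
> **$\mathrm{Solve}_\ell(v)$.** Starting from $x=0$, perform $\lceil\log_2(4/\eta)\rceil$ updates $x\leftarrow x+\mathrm{Rough}_\ell(v-\mathrm{Mult}_\ell(x))$. Return $x$.
>
> **$\mathrm{Rough}_\ell(v)$.** If $\ell=0$, return $v/2$. Otherwise:
> 1. Let $w=c_\ell\,\mathrm{Solve}_{\ell-1}(v)$.
> 2. Find $u$ with $\|\tilde M_\ell u-w\|\le\eta\|w\|$ by Lemma 7. Whenever entry $(i,j)$ is needed, recompute it by applying $\operatorname{rd}$ to coordinate $i$ of $e_j-c_\ell\,\mathrm{Solve}_{\ell-1}(e_j)$.
> 3. Return $\mathrm{Solve}_{\ell-1}(v+u)$.

**Theorem 1.** *Assume (1), $2\le d\le\kappa\le e^d$ and $0<\epsilon\le\frac12$. Let $R=\kappa\rho(1+\sigma)/\epsilon$. With probability at least $9/10$, Algorithm 1 returns $\hat x$ with $\|H^{-s}g(\hat x)\|^2\le\epsilon$. It uses*
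$$T\le\frac{C\sigma^2}{\epsilon}+\rho B^C\ln^2\frac1\epsilon\quad\text{queries and}\quad S\le Cd\ln^2R\quad\text{bits}.$$

For Gaussian least squares, the first term is the usual statistical rate $O(vd/T)$. Taking $v=0$ and $\epsilon=1/(100\kappa)$ gives the following.

**Corollary 2.** *Let $2\le d\le\kappa\le e^d$. From a stream of $B^C$ samples $(a,\langle a,x_*\rangle)$ with $a\sim N(0,H)$, one can find $\hat x$ with $\|\hat x-x_*\|\le1/10$, with probability at least $9/10$, using $O(d\ln^2\kappa)$ bits.*

For every $c>0$, we have $B^C\le\kappa^c$ once $\kappa\ge d^{C^2/c^2}$. The lower bound conjectured in [5] therefore cannot hold with any fixed exponent, even for $\kappa$ polynomial in $d$.

**Remark.** Kelner et al. [6] beat the $\sqrt\kappa$ rate with little memory when the spectrum has a few separated scales. Theorem 1 needs no spectral assumption. Its ingredients have precedents: chains of regularized matrices [7], random shifting and truncation to make recomputation consistent [8], growing batches [2], and classical iterative refinement and modular linear algebra. To our knowledge, the resulting bound is new.

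## 3 A matching lower bound

**Theorem 3.** *Fix $\gamma\in(0,1)$. Let $d$ be sufficiently large and $d^{400/\gamma}\le\kappa\le\exp(d^{\gamma/16})$. Suppose that an algorithm with $S\le d^{2-\gamma}$ bits finds $\hat x$ with $\|g(\hat x)\|\le1/\kappa$, with probability at least $2/3$, on every instance satisfying (1) with $s=0$, $\rho=1$, $\sigma=0$. Then*
$$T\ge B^{\sqrt\gamma/20}.$$

Theorem 1 with $\epsilon=\kappa^{-2}$ solves the same problem with $B^C$ queries. The complexity is thus $\exp\Theta_\gamma(\sqrt{\ln d\ln\kappa})$ for **every** memory size from $Cd\ln^2\kappa$ to $d^{2-\gamma}$. The next proposition shows that memory is the cause.

**Proposition 4.** *The problem in Theorem 3 can be solved with $O(d^3\ln^2\kappa)$ queries and $O(d^2\ln\kappa)$ bits.*

**Remark.** Memory lower bounds for convex minimization with exact gradients appear in [9, 10]. Those we know of are polynomial in $d$ and use nonquadratic functions. For isotropic Gaussian regression, memory affects the dependence on the accuracy [5, 11]. Much larger lower bounds are known for feasibility problems with separation oracles [12, 13]. Theorem 3 gives a bound superpolynomial in $d$ and $\ln\kappa$ for minimizing a fixed quadratic.

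The proof borrows robustly independent queries from [9], recursion over nested time intervals from [12], and the conditional law of a queried Wishart matrix from [14].

## 4 A note on the exponent

Informally, both theorems express the same balance. An algorithm with a budget of $T$ queries can average the noise down to relative size $T^{-\Theta(1)}$. It can then handle a factor $T^{\Theta(1)}$ of the condition number by exact arithmetic. This divides the problem into about $\ln\kappa/\ln T$ levels. A level that cannot be stored must be recomputed $d^{\Theta(1)}$ times for each use of the next one. Hence
$$\ln T\approx\frac{\ln\kappa}{\ln T}\,\ln d .$$

The results have three limits. The constant in $B^C$ is large, so Theorem 1 improves on acceleration only when $\kappa$ exceeds a large power of $d$. The guarantee is stated at constant confidence. Finally, the lower bound is proved for $s=0$, and we do not know whether Corollary 2 is tight for Gaussian regression.

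## 5 Proofs

Lemma 5 verifies the recursion in Algorithm 1. Lemma 6 limits what a few matrix–vector products can achieve, and it is applied at every level of the lower bound. Lemmas 7–9 are in the appendix.

Put $|v|_\ell=\|H_\ell^{-s}v\|$. The matrices $H_\ell$ commute, $H_\ell\succeq\lambda_\ell I$, and $H_\ell\preceq H_{\ell-1}\preceq\Gamma H_\ell$. Therefore
$$|v|_{\ell-1}\le|v|_\ell\le\Gamma|v|_{\ell-1},\qquad |v|_\ell\le\lambda_\ell^{-s}\|v\|,\qquad\|\lambda_\ell H_\ell^{-1}v\|\le\lambda_\ell^s|v|_\ell.\tag{2}$$
Call $\omega$ *good* if $\operatorname{rd}$ is constant within distance $\eta$ of each entry of each $M_\ell$. Call an execution of $\mathrm{Mult}_\ell(x)$ *good* if
$$|\mathrm{Mult}_\ell(x)-H_\ell x|_\ell\le\tfrac{\eta}{24}|H_\ell x|_\ell .$$

**Lemma 5.** *If $\omega$ and all executions of Mult are good, then every call satisfies*
$$|H_\ell\mathrm{Rough}_\ell(v)-v|_\ell\le\tfrac12|v|_\ell,\qquad|H_\ell\mathrm{Solve}_\ell(v)-v|_\ell\le\eta|v|_\ell .$$

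*Proof.* We first derive the bound for $\mathrm{Solve}_\ell$ from the bound for $\mathrm{Rough}_\ell$. Normalize $|v|_\ell=1$, and let $r_i=|v-H_\ell x|_\ell$ after $i$ updates. If $r_i\le1$, the error of Mult is at most $\eta/12$, so
$$r_{i+1}\le\tfrac12(r_i+\eta/12)+\eta/12=r_i/2+\eta/8.$$
Since $r_0=1$, the final residual is at most $\eta/2$.

The bound for $\mathrm{Rough}_0$ follows from $I\preceq H_0\preceq2I$. Now let $\ell\ge1$, assume the claim at level $\ell-1$, and write $\lambda=\lambda_{\ell-1}$. By (2), for every $z$,
$$\|c_\ell\mathrm{Solve}_{\ell-1}(z)-(I-M_\ell)z\|\le\eta\lambda^s|z|_{\ell-1}\le\eta\|z\|.\tag{3}$$
Taking $z=e_j$ shows that every reading returns the true entry of $\tilde M_\ell$. Also $\|\tilde M_\ell-M_\ell\|\le dh$, so $\|\tilde M_\ell^{-1}\|\le2\Gamma$.

Normalize $|v|_{\ell-1}=1$ and put $w_0=(I-M_\ell)v$. By (2) and (3), $\|w_0\|\le\lambda^s$ and $\|w-w_0\|\le\eta\lambda^s$. It follows that
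$$\|u\|\le3\Gamma\lambda^s,\qquad\|M_\ell u-w_0\|\le(3dh\Gamma+3\eta)\lambda^s .$$
The returned vector $x$ satisfies $H_{\ell-1}x=v+u+e$ with $|e|_{\ell-1}\le4\eta\Gamma$. Consequently
$$H_\ell x-v=(M_\ell u-w_0)+M_\ell e.$$
Using (2) again,
$$|H_\ell x-v|_\ell\le\Gamma(3dh\Gamma+7\eta\Gamma)\le10dh\Gamma^2\le\tfrac15\le\tfrac15|v|_\ell .\qquad\square$$

*Proof of Theorem 1.* **Number of calls.** We have $d,\Gamma\le B$, $d^L\le B^2$ and $\ln B\le d$. In particular $1/\eta\le B^C$.

To carry out step 2 of Rough, scale $w$ to unit norm and round it to $C\ln(d/\eta)$ bits per coordinate. Apply Lemma 7 to the integer matrix $\tilde M_\ell/h$, rounding each coordinate of the solution to the same precision as soon as it is found. This gives the required residual with $O(d^7)$ readings and $O(d\ln B)$ bits.

Thus $\mathrm{Solve}_\ell$ makes at most $Cd^8$ direct calls to $\mathrm{Solve}_{\ell-1}$ and $\mathrm{Mult}_\ell$. Take $J=\lceil\frac12\log_2(1/\epsilon)\rceil$. The whole run executes Mult at most $N=J(Cd^8)^{L+1}\le JB^C$ times.

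**Good events.** Each entry of each $M_\ell$ excludes at most three values of $\omega$. So $\omega$ is bad with probability at most $3Ld^2\eta/h=1/100$.

In $\mathrm{Mult}_\ell(x)$, put $a=\|H^{1-s}x\|$. Then $\|x\|/\kappa\le a\le|H_\ell x|_\ell$, so $ta\ge\sigma+\sqrt n$. The error is $(\bar G-g(tx))/t-Hx_*/t$, and $\|H^{-s}g(tx)\|\le2ta$. By (1), conditionally on the past,
$$\mathbb E|\mathrm{Mult}_\ell(x)-H_\ell x|_\ell^2\le\frac{4\rho a^2+a^2}{n}+\frac{a^2}n\le\frac{6\rho}n|H_\ell x|_\ell^2.\tag{4}$$
With $n=\lceil C\rho N/\eta^2\rceil$, all executions are good with probability at least $99/100$. Together they use at most $\rho J^2B^C$ queries.

**Main loop.** Set $n_j=\lceil10^4(\rho J+\sigma^22^{J+j})\rceil$. We show that $|g(x_j)|_L\le2^{-j}$, which holds for $j=0$. Given this bound for $j-1$, (1) and Markov's inequality give
$$\Pr\{|\bar G_j-g(x_{j-1})|_L>2^{-j-2}\}\le10^{-4}\,(64/J+16\cdot2^{j-J}).$$
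These probabilities sum to less than $1/100$. Outside these events, Lemma 5 and $\eta\le1/8$ give
$$|g(x_j)|_L\le\eta|g(x_{j-1})|_L+2|\bar G_j-g(x_{j-1})|_L\le\tfrac34\,2^{-j}.$$
Hence $|g(\hat x)|_L^2\le\epsilon$. The batches use $O(\rho J^2+\sigma^2/\epsilon)$ queries in total.

**Memory.** The guarantees of Mult, Solve and Rough are homogeneous, so each may first scale its argument by a power of two to have norm in $[1,2]$. Both $|v|_\ell$ and $|H_\ell v|_\ell$ are within a factor $2\kappa$ of $\|v\|$, and $T\le R^C$. On the events above, all query points therefore have norm at most $R^C$. By Markov's inequality, the same holds for all replies and running sums, with a larger $C$, except with probability $1/100$. The algorithm aborts on an overflow or a singular system.

Round all stored real numbers to multiples of $R^{-C'}$. For a large enough constant $C'$, the added errors fit in the margins left above: $\eta/2$ against $\eta$, $1/5$ against $1/2$, and $3/4$ against $1$. Each of the $L+1$ levels holds a constant number of vectors and counters, and the workspace of Lemma 7. The total is $O(dL\ln R)=O(d\ln^2R)$ bits. $\square$

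*Proof of Proposition 4.* Let $A_\lambda=H+(\lambda-\kappa^{-1})I$. We maintain a matrix $P$ with $\|I-A_\lambda P\|\le\frac12$, starting from $\lambda=1$ and $P=I/2$.

Estimate each column of $A_\lambda P$ as in Mult, to relative accuracy $1/(200\sqrt d)$. This gives $Y$ with $\|Y-A_\lambda P\|\le0.01$. For $P'=P(2I-Y)$,
$$I-A_\lambda P'=(I-A_\lambda P)^2+A_\lambda P(Y-A_\lambda P),$$
which has norm at most $0.27$. Since $\|\lambda P'\|\le\|A_\lambda P'\|\le1.27$, the invariant holds for $P'$ after replacing $\lambda$ by $\max(7\lambda/8,1/\kappa)$.

After $O(\ln\kappa)$ steps we reach $\lambda=1/\kappa$, and two more steps give $\|I-HP\|\le1/8$. By (4) and a union bound, $O(d^2\ln\kappa)$ queries per column suffice. Now run Main with $v\mapsto Pv$ in place of $\mathrm{Solve}_L$. Its analysis needs only accuracy $1/8$. As before, $O(\ln\kappa)$ bits per entry suffice. $\square$

Below, a Gaussian matrix has independent $N(0,1)$ entries.

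**Lemma 6.** *Let $1\le r\le Q\le m/4$. Let $W=X^\top X$ with $X$ an $m\times m$ Gaussian matrix. Let $F$ be an independent Gaussian matrix with $m$ rows and at least $r$ columns. A procedure with independent internal randomness adaptively requests at most $Q$ products $Wv$ and at most $r$ products $Fz$. Let $V$ and $Z$ be the spans of the requested $v$'s and $z$'s. The probability that $Z$ has a $k$-dimensional subspace on which $\operatorname{dist}(Fz,WV)\le\tau\|z\|$ is at most*
$$\exp(Qr^2/m)\,(\tau r^{3/2})^{k^2/2}.$$

*Proof.* Call the event $\mathcal E$. Additional requests only enlarge it, so assume that there are exactly $Q$ orthonormal vectors $v_j$ and $r$ orthonormal vectors $z_j$. By rotational invariance, $\bar F=[Fz_1,\dots,Fz_r]$ is Gaussian and independent of $W$. Let $\mathbb P_n$ denote the law of the experiment when $X$ has $n$ rows instead of $m$.

Under $\mathbb P_{m-r}$, the kernel of $W$ has dimension $r$ and is orthogonal to $WV$. The projection of $\bar F$ onto this kernel is an $r\times r$ Gaussian matrix. On $\mathcal E$, it has norm at most $\tau$ on a $k$-dimensional subspace. Lemma 8 gives
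$$\mathbb P_{m-r}(\mathcal E)\le(\tau r^{3/2})^{k^2}.$$

We now compare the two laws. Under $\mathbb P_n$, we have $Wv_1=\alpha_0v_1+\sqrt{\alpha_0}\,\zeta_0$, where $\alpha_0=\|Xv_1\|^2\sim\chi_n^2$ and $\zeta_0$ is an independent standard Gaussian vector in $v_1^\perp$. The remainder $W-Wv_1v_1^\top W/\alpha_0$ equals $X^\top\Pi X$, where $\Pi$ projects orthogonally to $Xv_1$. It is a Wishart matrix on $v_1^\perp$ with $n-1$ degrees of freedom, independent of the reply.

Repeating this argument, the transcript is a fixed function of independent variables $\alpha_j\sim\chi^2_{n-j}$, $0\le j<Q$, and of other independent variables whose laws do not involve $n$. Let $p_a$ be the $\chi_a^2$ density. With $\phi$ the logarithm of the gamma function and $a=m-j$,
$$\ln\int\frac{p_a^2}{p_{a-r}}=\phi\Big(\frac{a+r}2\Big)+\phi\Big(\frac{a-r}2\Big)-2\phi\Big(\frac a2\Big)\le\frac{2r^2}m .$$
Here we used $\phi''(x)\le2/x$ for $x\ge1$, and $(a-r)/2\ge m/4$. Since the transcript determines $\mathcal E$, Cauchy–Schwarz gives $\mathbb P_m(\mathcal E)^2\le e^{2Qr^2/m}\,\mathbb P_{m-r}(\mathcal E)$. $\square$

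*Proof of Theorem 3.* Suppose that the algorithm makes fewer than $B^{\sqrt\gamma/20}$ queries. Add idle queries, and a last query at its output, so that it makes exactly $T=\lceil B^{\sqrt\gamma/20}\rceil$. The assumption on $\kappa$ gives $T\ge d$. All $o(1)$ terms refer to $d\to\infty$. Set
$$\nu=T^{-4},\quad\beta=T^{-11},\quad\delta=T^{-22},\quad L=\Big\lfloor\frac{\ln\kappa}{23\ln T}\Big\rfloor-1,\quad m=\lfloor d/L\rfloor,$$
$$k=\lceil d^{1-\gamma/2}\rceil,\quad K=k\lceil1+\log_2\kappa\rceil,\quad Q=\lfloor(mk^2)^{1/3}\rfloor,\quad p=\lceil d^{\gamma/13}\rceil .$$
Since $2\le L\le\ln\kappa\le d^{\gamma/16}$, we have $Q/K=\Omega(d^{\gamma/12})$. For large $d$, therefore,
$$\delta^{L+1}\ge4/\kappa,\qquad(p+1)K\le Q\le m/4,\qquad S\le k^2,\qquad K\le k^2/2.\tag{5}$$

**Step 1: the instance.** We use $n=Lm$ coordinates. Any remaining coordinate contributes $x_i^2/2$ to $f$ and is answered exactly. Such replies carry no information, so we ignore these coordinates.

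Identify a query $x\in\mathbb R^n$ with $y=(x,1)$. Split $y$ into blocks $y_1,\dots,y_L\in\mathbb R^m$ and a scalar $y_{L+1}$. Take independent Gaussian matrices $X_\ell$ and $F_\ell$, with $X_\ell$ square, and put $W_\ell=X_\ell^\top X_\ell$. Define
$$u_\ell(y)=W_\ell y_\ell+\beta F_\ell y_{>\ell},\qquad f(x)=\frac12\sum_{\ell=1}^L\delta^\ell\langle u_\ell(y),W_\ell^{-1}u_\ell(y)\rangle .$$
The oracle samples from $\mathcal N(g(x))$, where $\mathcal N(v)=N(v,\|v\|^2I/n)$. It satisfies (1) with the stated parameters.

Let $\mathcal G$ be the event that $\|W_\ell\|+\|F_\ell\|\le d^2$ and $\|W_\ell^{-1}\|\le d^4$ for all $\ell$. Standard Gaussian norm bounds and Lemma 8 with $k=1$ give $\Pr(\mathcal G)=1-o(1)$.

Let $D=\operatorname{diag}(\delta^\ell W_\ell)$, and define linear maps on $\mathbb R^{n+1}$ by
$$Ey=(\beta W_\ell^{-1}F_\ell y_{>\ell})_{\ell\le L},\qquad Ay=(\delta^\ell u_\ell(y))_{\ell\le L},\qquad\bar Ay=(Ay,\delta^{L+1}y_{L+1}).$$
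Let $E_0$ consist of the first $n$ columns of $E$. Then
$$H=(I+E_0)^\top D(I+E_0),\qquad g(x)=(I+E_0)^\top Ay,\qquad x_*=-(I+E_0)^{-1}Ee_{n+1}.$$
On $\mathcal G$ we have $\|E\|\le L\beta d^6\le\nu$. Together with (5), this gives $\kappa^{-1}I\preceq H\preceq I$ and $\|x_*\|\le1$, so the instance is admissible. It also shows that all singular values of $\bar A$ are at least $1/\kappa$, and that $\|g(x)-Ay\|\le\nu\|Ay\|$.

Replace the oracle by $\mathcal N(Ay)$. On $\mathcal G$, Lemma 9 shows that this changes the law of the run by at most $T\nu\sqrt d=o(1)$ in total variation. We use the new oracle from now on. Let $t_*$ be the first time at which a query has $\|Ay\|\le\delta^{L+1}$, with $t_*=\infty$ if there is none. A successful output has $\|Ay\|\le2/\kappa$, so
$$\Pr\{t_*\le T\}\ge2/3-o(1).\tag{6}$$

**Step 2: chains.** An *$\ell$-chain* is a subsequence $y^1,y^2,\dots$ of the queries made before time $t_*$ such that
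$$\|\bar Ay^i\|\le T^7\delta^\ell\operatorname{dist}\big(y^i,\operatorname{span}(y^1,\dots,y^{i-1})\big)\quad\text{for all }i .$$
Any subsequence of an $\ell$-chain is an $\ell$-chain. We will prove that, with probability $1-o(1)$, both of the following hold.

* **(a)** For $1\le\ell<L$, every time interval that contains an $(\ell+1)$-chain of length $K$ contains an $\ell$-chain of length $pK$.
* **(b)** If $t_*\le T$, there is an $L$-chain of length $K$.

We first draw a consequence from an $(\ell+1)$-chain of length $K$, on the event $\mathcal G$. Its vectors are linearly independent. Put $\theta=T^7\delta^{\ell+1}<1$. By Hadamard's inequality, the singular values of $\bar A$ on their span have product at most $\theta^K$. If fewer than $k$ of them were at most $2\theta$, the product would be at least $(2\theta)^{K-k}\kappa^{-k}>\theta^K$. So the span has a $k$-dimensional subspace $Y$ on which $\|\bar Ay\|\le2\theta\|y\|$.

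For $y\in Y$ and $j\le\ell$, this gives $\|u_j(y)\|\le2T^{-15}\|y\|$. Hence
$$\|y_j\|=\|W_j^{-1}(u_j(y)-\beta F_jy_{>j})\|\le(2T^{-11}+T^{-5})\|y\|.$$
Therefore $z=y_{>\ell}$ has $\|z\|\ge\|y\|/2$. These vectors $z$ form a $k$-dimensional space, and
$$\|F_\ell z+W_\ell y_\ell/\beta\|\le4T^{-4}\|z\|.\tag{7}$$

**Step 3: simulating one level.** Fix $\ell$ and a starting time $a$. The simulator receives the state just before query $a$, the seed, and all matrices except $W_\ell$ and $F_\ell$. It keeps a list of *recorded* queries, initially empty, with span $U$. For each recorded $y$ it requests $W_\ell y_\ell$ and $F_\ell y_{>\ell}$, so it knows $u_\ell$ on $U$.

Given a query $y$, it forms $g'$ from $Ay$ by replacing $u_\ell(y)$ with $u_\ell(P_Uy)$, where $P_U$ is the orthogonal projection. If
$$\delta^\ell d^2\operatorname{dist}(y,U)\le\nu\|g'\|,$$
it replies with a sample from $\mathcal N(g')$. Otherwise it records $y$ and replies with a sample from $\mathcal N(Ay)$.

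On $\mathcal G$ we have $\|Ay-g'\|\le\delta^\ell d^2\operatorname{dist}(y,U)$. By Lemma 9, the simulation can be coupled with the run so that they differ with probability at most $T\nu\sqrt d$. A query recorded before time $t_*$ satisfies
$$\|\bar Ay\|\le2\|Ay\|\le2(1+1/\nu)\delta^\ell d^2\operatorname{dist}(y,U)\le T^7\delta^\ell\operatorname{dist}(y,U).$$
Thus the queries recorded before $t_*$ form an $\ell$-chain.

**Step 4: proof of (a).** Fix $\ell<L$, a starting time $a$, a starting state, and $K$ times. Consider the following procedure. It simulates from this fixed state up to the last of the $K$ times, aborting if it reaches $pK$ records. It then requests the two products for each query made at the $K$ times.

By (5), it requests at most $Q$ products of each kind. All its other inputs are independent of $(W_\ell,F_\ell)$. Apply Lemma 6 with $r=Q$ and $\tau=4T^{-4}$. The event in that lemma has probability at most $e^{k^2}T^{-k^2}$.

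Suppose that $\mathcal G$ holds, that (a) fails at level $\ell$ on an interval starting at $a$, and that the coupling succeeds. Take the actual starting state and the times of the $(\ell+1)$-chain. The procedure does not abort, by Step 3. By (7), the event of Lemma 6 occurs.

The actual state may depend on $W_\ell$ and $F_\ell$, but it has only $2^S$ possible values. A union bound over states, times, $a$ and $\ell$ shows that (a) fails on $\mathcal G$ with probability at most
$$LT\big(T\nu\sqrt d+2^ST^Ke^{k^2}T^{-k^2}\big)\le T^{-1/2}+T^2(2e/\sqrt T)^{k^2}=o(1).$$
The coupling error is not multiplied by $2^S$, because we couple only the simulation started from the actual state.

**Step 5: proof of (b).** Fix a time $t$. Simulate level $L$ from the initial state until query $t$ is produced, aborting at $K$ records. Then request the products for query $t$. The matrix $F_L$ has one column, so one request reveals it.

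If $t=t_*$, there is no $L$-chain of length $K$, and the coupling succeeds, then this procedure does not abort. Its last query satisfies
$$\|F_L+W_Ly_L/\beta\|\le\delta/\beta=T^{-11}.$$
Apply Lemma 6 with $r=1$ and a one-dimensional subspace, and sum over $t$. Statement (b) fails on $\mathcal G$ with probability at most $T\nu\sqrt d+Te^{1/4}T^{-11/2}=o(1)$.

**Step 6: counting.** By (6), some run has $t_*\le T$ and satisfies (a) and (b). An $\ell$-chain of length $pK$ splits into $p$ chains of length $K$ in disjoint time intervals. Start from (b) and apply (a) for $\ell=L-1,\dots,1$. This produces $p^{L-1}$ disjoint nonempty intervals, so
$$\ln T\ge(L-1)\ln p\ge\frac{\gamma\ln d}{13}\Big(\frac{\ln\kappa}{23\ln T}-3\Big).$$
Since $T\ge d$, it follows that $\ln^2T\ge\gamma\ln^2B/368$. But $\ln^2T=(1+o(1))\gamma\ln^2B/400$ by the choice of $T$, a contradiction. $\square$

## Supporting lemmas

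These facts are standard. Proofs are included for completeness.

**Lemma 7.** *Let $Z$ be a nonsingular $d\times d$ integer matrix, accessed by reading entries, and let $w$ be a stored integer vector. Suppose that all entries have absolute value at most $2^b$, where $b\ge\log_2d$. The coordinates of $Z^{-1}w$ can be produced one at a time, as exact fractions, with $O(db)$ bits and $O(d^6b)$ readings in total.*

*Proof.* By Cramer's rule, it suffices to compute $d+1$ determinants, each of absolute value at most $2^{2bd}$. Let $Z'$ be one of the matrices involved, and work modulo a prime larger than $d$. Applying $Z'$ repeatedly to each basis vector gives the traces of its first $d$ powers. This takes $O(d^4)$ readings and $O(d)$ stored residues. Newton's identities then give $\det Z'$ modulo the prime.

Combine the residues for successive primes by the Chinese remainder theorem, stopping when their product exceeds $2^{2bd+1}$. This needs $O(db)$ primes of $O(\ln(db))$ bits each, and an accumulator of $O(db)$ bits. $\square$

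**Lemma 8.** *An $r\times r$ Gaussian matrix has norm at most $\tau$ on some $k$-dimensional subspace with probability at most $(\tau r^{3/2})^{k^2}$.*

*Proof.* Take a basis matrix of such a subspace, and choose the set $I$ of $k$ rows whose minor is largest in absolute value. By Cramer's rule, the subspace has a basis that is the identity on $I$ and has all entries in $[-1,1]$. So each Gaussian column indexed by $I$ lies within $\tau\sqrt r$ of the span of the columns outside $I$.

That span has codimension $k$. For fixed $I$, conditionally on the other columns, these $k$ events are independent and each has probability at most $(\tau\sqrt r)^k$. There are at most $r^k\le r^{k^2}$ choices of $I$. $\square$

**Lemma 9.** *If $v,v'\in\mathbb R^n$ and $\|v'-v\|\le\nu\|v\|$ with $\nu\le\frac12$, then $\mathcal N(v')$ and $\mathcal N(v)$ are within $\nu\sqrt n$ in total variation.*

*Proof.* The case $v=0$ is trivial. Otherwise let $t=\|v'\|/\|v\|$, so that $|t-1|\le\nu$. The Kullback–Leibler divergence is at most $\frac n2(t^2-1-2\ln t+\nu^2)\le2n\nu^2$. Apply Pinsker's inequality. $\square$
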